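# The $2^{\Theta(\sqrt{\log n})}$ Barrier for Broadcast and Streaming Hopsets Holds at Every Constant Stretch

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Congested Clique, hopsets with polylogarithmic hopbound can be built in polylogarithmically many rounds. We prove that this is impossible when nodes must broadcast, even if the hopset may have any size and the stretch may be as large as $(\log n)^{0.49}$.

For every fixed stretch $\alpha>1$ and every hopbound $2\le\beta\le 2^{c_\alpha\sqrt{\log n}}$, where $c_\alpha>0$ is a constant, the randomized round complexity in the Broadcast Congested Clique is $n^{\Theta(1/\log\beta)}$. In particular, the least possible sum of rounds and hopbound is $2^{\Theta(\sqrt{\log n})}$. The same bounds hold in multi-pass streaming, with passes times space per vertex in place of rounds. For deterministic algorithms on weighted graphs, constant stretch in polylogarithmically many rounds forces hopbound $n^{\Omega(1/\log\log n)}$.

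As a side result, we obtain exact exponents when the stretch is a constant close enough to 1. One case shows that computing a spanner with constant additive error takes $n^{3/2-o(1)}$ bits of communication. Up to the $o(1)$, this confirms a conjecture of Fernández, Woodruff and Yasuda. All our lower bounds are unconditional.

## 1 Introduction

A *hopset* with stretch $\alpha$ and hopbound $\beta$ for an undirected graph $G$ is a set $H$ of weighted edges that shortens no distance, such that any two vertices $u,v$ are joined in $G\cup H$ by a path with at most $\beta$ edges and length at most $\alpha\, d_G(u,v)$. Given $H$, a distance query takes $\beta$ steps of Bellman–Ford. We therefore want both the hopbound and the construction cost to be small.

These two goals have conflicted since Cohen introduced hopsets [9]. Her algorithm, and the later one of Elkin and Neiman [12], pay an overhead of $n^\rho$ for a hopbound that is at least exponential in $1/\rho$. Balancing the two quantities gives $2^{\tilde O(\sqrt{\log n})}$. This is also the bound of Henzinger, Krinninger and Nanongkai [18] for the Broadcast Congested Clique and for streaming. Becker et al. [4] obtained polylogarithmic single-source algorithms in these models, but did so by avoiding hopsets.

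In the Congested Clique, where a node can send a different message to each other node, the conflict disappears. Censor-Hillel et al. [8] made both rounds and hopbound polylogarithmic, and Nazari [24] achieved this with sparse hopsets. Her algorithm builds hop-limited neighborhood covers, which needs only the CONGEST model. It then moves entire clusters to single nodes using Lenzen's routing [22].

This raises the question of whether so much communication is needed. At constant stretch, the size of the output is no obstacle: hopsets with stretch $3+\epsilon$, near-linear size and polylogarithmic hopbound exist [6, 10]. We show that *finding* a hopset is an obstacle, and that no constant stretch removes it.

### 1.1 Our contribution

The *cost* of an algorithm is its number of rounds in the Broadcast Congested Clique (BCC) or CONGEST. In streaming it is passes times space divided by $n$. In the Congested Clique it is rounds plus messages per node. Section 2 gives the details.

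**Arbitrary stretch.** Our main result places no restriction on the size of the hopset or on local computation.

**Theorem 1.** *There are absolute constants $c,c'>0$ such that the following holds for all $\alpha\ge1$, $\beta\ge 1$ and $n\ge4$, in each of the four models. A randomized algorithm that computes a hopset with stretch $\alpha$ and hopbound $\beta$ on unweighted $n$-vertex graphs has cost*
$$R\ \ge\ \frac{n^{c/(\alpha^2\log(2\alpha\beta))}}{(2\alpha\beta)^{c'}\log n}.$$
*The same bound holds for $R+s/n$ if the algorithm instead computes an emulator with at most $s$ edges, stretch $\alpha$ and additive error $\beta$.*

The hard graphs have diameter $(2\alpha\beta)^{O(1)}$. We match the bound with a variant of the Thorup–Zwick construction [25].

**Theorem 2.** *Let $1\le k\le\log n$ be an integer and $0<\epsilon\le1$. In BCC and in streaming, a hopset of a weighted graph with stretch $1+\epsilon$, size $\tilde O(n^{1+1/k})$ and hopbound*
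$$\min\{O(k/\epsilon)^{k-1},\ (2/\epsilon)^{O(k-1)}\}$$
*can be computed with high probability at cost $n^{1/k}(\log n/\epsilon)^{O(1)}$.*

**Corollary 3.**

1. *For every fixed $\alpha>1$ there is $c_\alpha>0$ such that, for $2\le\beta\le2^{c_\alpha\sqrt{\log n}}$, the optimal randomized cost in BCC and in streaming is $n^{\Theta(1/\log\beta)}$. The least possible value of $R+\beta$ is $2^{\Theta(\sqrt{\log n})}$.*
2. *If $\alpha=o(\sqrt{\log n}/\log\log n)$, then in all four models $R+\beta\ge 2^{\Omega(\sqrt{\log n}/\alpha)}$, which is superpolylogarithmic.*

Thus any Congested Clique algorithm with polylogarithmic rounds and hopbound, as in [8, 24], must send $n^{1+\Omega(1/\log\log n)}$ messages, even for stretch 1000. Some limit on the stretch is necessary, since collecting a spanner [3] gives stretch $O(\log n)$ and hopbound 1 at polylogarithmic cost in BCC. We leave open the range between $\sqrt{\log n}/\log\log n$ and $\log n$.

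The closest earlier lower bounds are those of Abboud, Bodwin and Pettie [2], which concern the size of hopsets with stretch near 1. Haeupler, Roeyskoe and Zhang [17] give a structural barrier to constructing shortcut sets and exact hopsets. Bodwin and Samborska [7] study the communication complexity of shortcut sets, the reachability analogue of hopsets. Our results concern communication and say nothing about sequential time.

**Deterministic algorithms.** Theorem 1 becomes trivial once $\beta$ is much larger than $2^{\sqrt{\log n}}$. For deterministic algorithms we remove its polynomial loss in $\beta$.

**Theorem 4.** *In BCC, streaming and the Congested Clique, a deterministic algorithm that computes a hopset with stretch $\alpha$ and hopbound $\beta$ on weighted graphs has cost at least*
$$n^{c/(\alpha^2\log(2\alpha\beta))}\big/(\alpha\log n)^{O(1)}.$$
*In particular, constant stretch at polylogarithmic cost requires $\beta\ge n^{\Omega(1/\log\log n)}$.*

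**Stretch near 1.** A second construction determines the constant in the exponent.

**Theorem 5.** *Fix an integer $k\ge1$ and $0<\epsilon\le 1/(4k+2)$, and let $\ell=\lfloor 1/((2k+1)\epsilon)\rfloor$. In each of the four models, computing a hopset with stretch $1+\epsilon$ and hopbound at most $\ell^k/2$ on unweighted graphs has randomized cost $R\ge n^{1/k-o(1)}$. The same bound holds for $R+s/n$ for emulators with at most $s$ edges, stretch $1+\epsilon$ and additive error less than $\ell^{k-1}$.*

Fix a non-integer $x>0$ and let $k=\lceil x\rceil$. For every small enough constant $\epsilon$, Theorems 2 and 5 show that hopbound $\epsilon^{-x}$ costs $n^{1/k\pm o(1)}$ in BCC and streaming. In contrast, such hopsets exist with only $O(n^{1+1/(2^k-1)})$ edges [13, 20].

Theorem 5 also explains the exponent $1/\rho$ in the additive error of sparse spanners built in about $n^\rho$ CONGEST rounds [11]. The case $k=2$ confirms, up to the $o(1)$, the conjecture of [14] that additive spanners need $n^{3/2}$ communication.

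**Corollary 6.** *Suppose the edges of an unweighted graph are partitioned between two players. For every constant $b$, a randomized protocol after which one player knows a spanner with additive error $b$ uses at least $n^{3/2-o(1)}$ bits.*

### 1.2 Overview of techniques

**Hiding a fast line.** We fix many long paths, called *lines*, and divide the edges of each line among several players. A player inserts its edges of a line if that line is in its input set. If the sets intersect, some line is complete, and a hopset must contain a light edge that skips a long part of it. We arrange that no such edge is valid when the sets are disjoint. Inspecting the output then solves set disjointness.

**Large stretch.** Size lower bounds need paths that cannot substitute for each other, and the constructions of [6, 10] limit what that approach can give at constant stretch. We allow many nearby parallel lines. We need only that *incomplete* lines cannot be combined into a fast route.

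Our lines lie in $\mathbb Z^d$ and have random directions in $\{-1,1\}^d$. About $e^{\Theta(d/\alpha^2)}$ of them pass through a typical point. A path that uses each line at most once then has too few choices to move quickly in any direction. Lines of length $\mathrm{poly}(\alpha\beta)$ fit in dimension $d=\Theta(\log n/\log(2\alpha\beta))$, which gives the exponent of Theorem 1.

Layered graphs of lattice lines, and their use of convexity, come from [5, 19]. Nearly orthogonal directions appear in the Ruzsa–Szemerédi graphs of [15]. Section 7 adapts the recursive replacement of vertices by gadgets from [1, 2]. There we let all lines of one direction share a port, so the number of ports does not grow with the recursion.

## 2 Models and Notation

Input graphs are undirected and connected, with positive integer weights polynomial in $n$. Paths are simple, $[q]=\{1,\dots,q\}$, and $\log$ is in base 2. Every hopset edge $uv$ must have weight at least $d_G(u,v)$.

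An *emulator* with stretch $\alpha$ and additive error $b$ for an unweighted graph $G$ is a weighted graph $H$ on $V(G)$ with $d_G\le d_H\le\alpha d_G+b$. A *spanner* is an emulator that is a subgraph of $G$. In Corollary 6 the stretch is 1.

**Models.** In the distributed models each vertex knows its incident edges, and messages have $O(\log n)$ bits.

| Model | Operation | Cost $R$ |
|---|---|---|
| BCC | each round, a node sends one message to everyone | rounds |
| CONGEST | each round, a node sends a message to each neighbor | rounds |
| Congested Clique | each round, a node may send a message to each node | rounds $+$ messages$/n$ |
| Streaming | passes over the edges in adversarial order | passes $\times$ words of space$/n$ |

Costs are worst case and are rounded up to at least 1. Each output edge need only be reported by some node, or written to a write-only stream. Randomized lower bounds hold for success probability $2/3$.

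## 3 Tools

**Set disjointness.** In a *blackboard protocol*, every bit written by a player is seen by all players.

**Lemma 7 ([16, 21]).** *Let $p\ge2$ players hold sets $X_1,\dots,X_p\subseteq\mathcal L$. Distinguishing pairwise disjoint sets from sets with a common element, with error at most $1/3$, requires $\Omega(|\mathcal L|/p)$ bits on a blackboard.*

**Simulation.** The following reduction is standard.

**Lemma 8.** *Partition the vertices among $p\le n$ players. Suppose each edge is either known to everyone (public) or has both ends at one player, who knows it. For CONGEST, suppose also that there are $O(n)$ public edges. Then an algorithm of cost $R$ can be simulated with $O(pRn\log n)$ blackboard bits, so that every output edge is known to some player. The simulation adds no randomness.*

*Proof.* In the distributed models, each player runs its own vertices. In each round it writes the messages that other players need, followed by an end marker. In CONGEST these messages use only public edges. In streaming, the public edges come first, followed by each player's edges in turn. The memory is written $p$ times per pass. ∎

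**Concentration.** We use Hoeffding's bound: a sum of $m$ independent uniform signs exceeds $a\ge0$ with probability at most $e^{-a^2/2m}$. We also use the following consequence of McDiarmid's inequality [23].

**Lemma 9.** *If $\mathcal S\subseteq\mathbb Z_p^Z$ has density at least $2^{-K}$, then the expected Hamming distance from a uniform point to $\mathcal S$ is at most $\sqrt{KZ}$.*

*Proof.* The distance $f$ changes by at most 1 when one coordinate changes. Hence $2^{-K}\le\Pr[f=0]\le e^{-2(\mathbb Ef)^2/Z}$. ∎

**Shortest path trees.**

**Lemma 10 ([4]).** *Given a source, polynomially bounded non-negative integer weights and $0<\epsilon\le1$, a tree containing a $(1+\epsilon)$-approximate shortest path from every vertex to the source can be computed with high probability at cost $(\log n/\epsilon)^{O(1)}$, in BCC and in streaming.*

In BCC, one more round makes the tree known to everyone.

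## 4 Line systems using random directions

A *line system* consists of an unweighted graph $\Gamma$ on $N$ vertices, a set $\mathcal L$ of paths with $\Lambda$ edges each (the *lines*), and a partition of the vertices among $p\ge2$ players. Every edge is public or private, subject to two conditions:

- There are at most $3N$ public edges.
- Each private edge lies on exactly one line and has both ends at one player, its *owner*.

A path is *legal* if it does not contain two private edges of the same line with different owners. The system is *$(\alpha,\beta)$-rigid* if no path of length at most $\alpha\Lambda$ between the two ends of a line can be cut into at most $\beta$ legal subpaths. Decreasing $\alpha$ or $\beta$ preserves rigidity.

**Lemma 11.** *Suppose there is an $(\alpha,\beta)$-rigid line system, and let $n\ge3\alpha\Lambda N$. In each of the four models:*

1. *Computing a hopset with stretch $\alpha$ and hopbound $\beta$ on unweighted $n$-vertex graphs has cost $R=\Omega(|\mathcal L|/(p^2n\log n))$.*
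2. *If $\alpha_0\Lambda+b\le\alpha\Lambda$, the same bound holds for $R+s/n$ for emulators with at most $s$ edges, stretch $\alpha_0$ and additive error $b$.*

*Proof.* Add a hub, joined to each vertex of $\Gamma$ by a separate public path of $\lceil\alpha\Lambda\rceil$ edges. Attach public leaves to the hub until there are $n$ vertices, and give all new vertices to player 1. A path between old vertices that uses a new vertex is longer than $\alpha\Lambda$, so rigidity is preserved.

Given $X_1,\dots,X_p\subseteq\mathcal L$, let $G$ contain all public edges, and each private edge whose line is in its owner's set. This graph is connected, has diameter $O(\alpha\Lambda)$, and satisfies the conditions of Lemma 8. If the sets are pairwise disjoint, every path in $G$ is legal. If they have a common element, $G$ contains that entire line.

*Hopsets.* Let $\delta(u,v)$ be the length of a shortest legal $u$–$v$ path in the enlarged $\Gamma$. It does not depend on the inputs. Call an output edge $uv$ *revealing* if its weight is less than $\delta(u,v)$. After simulating the algorithm, each player announces whether it knows a revealing edge. Assume that the output is a valid hopset.

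If the sets are pairwise disjoint, then $d_G\ge\delta$, so no edge is revealing.

Now suppose that they share a line and that no edge is revealing. The ends of this line are joined in $G\cup H$ by at most $\beta$ edges of total weight at most $\alpha\Lambda$. Replace each hopset edge by a shortest legal path. A single edge of $G$ is already legal, so we obtain a walk of length at most $\alpha\Lambda$ made of at most $\beta$ legal paths. Erasing loops leaves a path whose edges form a subsequence of this walk. That path also splits into at most $\beta$ legal subpaths, contradicting rigidity.

The announcements therefore solve disjointness, and Lemmas 7 and 8 give part 1.

*Emulators.* Round the output weights down to integers and cap them at $n$. This preserves validity. The players write the emulator on the blackboard using $O(s\log n+p)$ bits, stopping if it has more than $s$ edges. For pairwise disjoint sets, the ends of every line are at distance more than $\alpha\Lambda$ in $G$, and hence in the emulator. If the sets share a line, its ends are at emulator distance at most $\alpha_0\Lambda+b\le\alpha\Lambda$. This gives part 2. ∎

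**The lattice system.** Fix $0<\sigma\le1/4$ and integers $h\ge2$ and $d\ge1$. Put
$$M=\lceil 8h/\sigma^2\rceil,\qquad C=\frac2\sigma\ln\frac{17h}{\sigma},\qquad D=e^{\sigma^2d/4}.$$

A *site* is a pair $(x,j)$ with $x\in\{1-h,\dots,M+h\}^d$ and $0\le j\le h$. It consists of two vertices, $(x,j)^-$ and $(x,j)^+$, joined by a public edge. Thus
$$N=2(h+1)(M+2h)^d.$$
There are $h$ players. Player $j$ holds all vertices $(x,j-1)^+$ and $(x,j)^-$, and player 1 also holds the remaining vertices.

For $x\in[M]^d$ and $t\in\{-1,1\}^d$, the *candidate line* $(x,t)$ runs from $(x,0)^+$ to $(x+ht,h)^-$. Its private edges are
$$(x+(j-1)t,\ j-1)^+\ \text{ to }\ (x+jt,\ j)^-,\qquad j\in[h],$$
and consecutive ones are linked by public edges. So $\Lambda=2h-1$. A private edge determines its candidate, and the private edges of a candidate have distinct owners. We will choose a set $\mathcal L$ of candidates and keep only their private edges.

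For each direction $t$, define the potential $\varphi_t=\langle t,x\rangle/d$ on both vertices of the site $(x,j)$. The *$t$-gain* of a path is the value of $\varphi_t$ at its end minus the value at its start. A line of direction $t$ has $t$-gain $h$.

**Lemma 12.** *The set $\mathcal L$ can be chosen so that $|\mathcal L|\ge ND/(32h)$ and, for every $t$, every legal path with $r$ private edges has $t$-gain at most $\sigma r+C$.*

*Proof.* Keep each candidate independently with probability $\kappa=2^{-d}e^{\sigma^2d/2}/4<1$.

*Gain.* A path without private edges has gain 0. For $r\ge1$, describe a path by its first site and a sequence $(t_1,\xi_1),\dots,(t_r,\xi_r)$ with $\xi_i=\pm1$, where the $i$-th private edge moves from the current site $(x,j)$ to $(x+\xi_it_i,\ j+\xi_i)$. This description determines all the private edges. For a legal path they lie on $r$ distinct candidates, which are all kept with probability $\kappa^r$.

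Fix $t$ and the first site. The gain is $\frac1d\sum_i\langle t,\xi_it_i\rangle$. For a uniformly random sequence, this is $1/d$ times a sum of $rd$ independent signs. So among the $2^{(d+1)r}$ sequences, the fraction with gain above $\sigma r+C$ is at most
$$\exp\!\Big(-\frac{d(\sigma r+C)^2}{2r}\Big)\le e^{-\sigma^2dr/2}\,e^{-\sigma dC}.$$
By a union bound, a violating legal path exists with probability at most
$$2^dN e^{-\sigma dC}\sum_{r\ge1}\big(2^{d+1}\kappa\, e^{-\sigma^2d/2}\big)^r=2^dNe^{-\sigma dC}\sum_{r\ge 1}2^{-r}=2^dNe^{-\sigma dC}.$$
Since $M+2h\le9h/\sigma^2$, we have
$$4\cdot2^dN\le16h(18h/\sigma^2)^d\le(17h/\sigma)^{2d}=e^{\sigma dC}.$$
The probability is therefore at most $1/4$.

*Number of lines.* The number of kept candidates is binomial with mean $\mu=M^de^{\sigma^2d/2}/4\ge32$. By Chebyshev's inequality it is below $\mu/2$ with probability at most $1/8$. Moreover,
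$$N\le4hM^de^{2hd/M}\le4hM^de^{\sigma^2d/4},$$
so $\mu/2\ge ND/(32h)$. Both properties hold together with positive probability. ∎

## 5 Hopset Lower Bounds for Arbitrary Stretch

**Parameters.** Given $\alpha$ and $\beta$, set
$$\sigma=\frac1{10\alpha},\qquad h=\lceil(100\alpha\beta)^3\rceil.$$
Then $\ln(17h/\sigma)\le 19.2+4\ln(\alpha\beta)\le20\alpha\beta$. Consequently,
$$C=O(\alpha\log(2\alpha\beta)),\qquad \beta C<h/8,\qquad\lceil C/\sigma\rceil\le h.\tag{1}$$

Choose the largest $d\ge1$ with $12\alpha hN\le n$. If there is none, then $n\le(2\alpha\beta)^{O(1)}$. In that case the bounds of Theorems 1 and 4 are at most 1 for small enough $c$, and there is nothing to prove.

Increasing $d$ by one multiplies $N$ by $M+2h=(2\alpha\beta)^{O(1)}$. By maximality, $n\le N(2\alpha\beta)^{O(1)}\le(2\alpha\beta)^{O(d)}$. Hence, for an absolute constant $c>0$,
$$D=e^{d/(400\alpha^2)}\ge n^{c/(\alpha^2\log(2\alpha\beta))}.\tag{2}$$
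Let $\Gamma$ be the system given by Lemma 12.

### Randomized algorithms

*Proof of Theorem 1.* We claim that $\Gamma$ is $(2\alpha,\beta)$-rigid. Suppose that a path of length at most $2\alpha\Lambda\le4\alpha h$ joins the ends of a line of direction $t$ and splits into at most $\beta$ legal subpaths. Summing their $t$-gains gives
$$h\le\sigma\cdot4\alpha h+\beta C<\tfrac25h+\tfrac18h,$$
a contradiction.

Since $n\ge 3\cdot2\alpha\Lambda N$ and $\alpha\Lambda+\beta\le2\alpha\Lambda$, both parts of Lemma 11 apply, with $p=h$. They give the lower bound
$$\Omega\Big(\frac{ND}{h^3\,n\log n}\Big)\ge\frac{D}{(2\alpha\beta)^{O(1)}\log n}.$$
Now apply (2). ∎

### Deterministic algorithms

The proof above stores only one input bit per player on each long line. To avoid this loss, we give every short section of a line its own input.

*Proof of Theorem 4.* Let $p=\lceil C/\sigma\rceil$ and $h'=p\lfloor h/p\rfloor$. By (1), $h'\ge h/2$ and $p=O(\alpha^2\log n)$.

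**The graph.** For $\tau\in[h'/p]$, *slab* $\tau$ is the part of $\Gamma$ from the vertices $(x,(\tau-1)p)^+$ to the vertices $(x,\tau p)^-$. Each line has $p$ private edges in each slab. Build a weighted graph as follows.

- Take $p$ disjoint copies of every slab, called *lanes* and indexed by $\mathbb Z_p$.
- For every site $(x,j)$ with $j\le h'$ and $p\mid j$, add a *junction*. Join it by public edges of weight $p$ to the copies of that site's vertices in the adjacent lanes.
- For every line and slab, add a public *bypass* of weight $\lceil p/\sigma\rceil$ between the junctions at which the line enters and leaves the slab.

Every vertex inherits the potentials of its site. This graph has at most $2pN\le n$ vertices. Take $\lfloor n/(2pN)\rfloor$ disjoint copies of it, and pad to $n$ vertices with vertices of potential 0.

To make the graph connected, join one junction to all its non-neighbors by public edges of weight $n$. Note that $\sigma n\ge N$, which exceeds every potential difference.

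**Inputs.** A *cell* is a line together with a slab, in one of the copies. The number of cells is
$$Z\ge\frac n{4pN}\cdot\frac{ND}{32h}\cdot\frac h{2p}=\frac{nD}{256p^2}.$$
There are now $p$ players. In every lane, player $i$ holds the two vertex layers that the $i$-th private edges connect. Player 1 also holds all other vertices.

Player $i$ has an input $y^i\in\mathbb Z_p^Z$. For a cell $e$, the $i$-th private edge of its line in its slab is present in lane $y^i(e)+i$ and in no other lane. Call the resulting graph $G$.

The players simulate the algorithm and *accept* if every output edge $uv$, of weight $w$, satisfies
$$|\varphi_t(v)-\varphi_t(u)|\le\sigma w+C\qquad\text{for all }t.\tag{3}$$
By Lemma 8, this is a deterministic protocol with $K=O(pRn\log n)$ bits. Every edge of $G$ itself satisfies (3), whatever the inputs are.

**Equal inputs are accepted.** Suppose $y^1=\dots=y^p$. Then each lane contains exactly one private edge of each line, so every path inside a lane is a copy of a legal path of $\Gamma$.

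We claim that every path in $G$ of weight $w$ has $t$-gain at most $\sigma w+C$. This is clear if it uses an edge of weight $n$. Otherwise, we account for its parts separately:

- A bypass gains at most $p$, which is at most $\sigma$ times its weight.
- A maximal subpath inside a lane gains at most $\sigma$ times its length plus $C$, by Lemma 12.
- Every such subpath, except possibly the first, is entered by its own edge of weight $p$ and gain 0. This edge pays for the additive term, since $\sigma p\ge C$.

The claim follows. Hence every valid hopset edge satisfies (3), and the players accept.

**A short protocol accepts too much.** Some set $\mathcal S\subseteq\mathbb Z_p^Z$ of density at least $2^{-K}$ has the property that all inputs $(y,\dots,y)$ with $y\in\mathcal S$ produce the same transcript. The inputs producing a given transcript form a product set. Therefore every input in $\mathcal S^p$ is accepted.

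Suppose $K\le\sigma^2Z/(4p^2)$. For uniform $y$, each shift $y-(i,\dots,i)$ is uniform. By Lemma 9, there are $y$ and $y^1,\dots,y^p\in\mathcal S$ such that
$$y^i(e)+i=y(e)\quad\text{for all }i$$
holds in all but at most $p\sqrt{KZ}\le\sigma Z/2$ cells. In each cell where it holds, lane $y(e)$ contains all $p$ private edges of the line. That slab can then be crossed from junction to junction with weight less than $4p$.

By averaging, some line, in some copy, has at most a $\sigma/2$ fraction of exceptional cells. Crossing those by bypasses, its first and last junctions are at distance at most
$$\frac{h'}p\Big(4p+\frac\sigma2\cdot\frac{2p}\sigma\Big)=5h'.$$
So they are joined in $G\cup H$ by at most $\beta$ edges of total weight at most $5\alpha h'$. The input is accepted, so all these edges satisfy (3). Taking $t$ to be the direction of the line gives
$$h'\le5\alpha\sigma h'+\beta C<\tfrac12h'+\tfrac14h',$$
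a contradiction.

Therefore $K=\Omega(nD/(\alpha^2p^4))$, and $R=\Omega(D/(\alpha^2p^5\log n))$. Together with (2), this proves the theorem. ∎

## 6 Broadcast and Streaming Hopset Construction

We now prove Theorem 2. The sampling hierarchy is due to Thorup and Zwick [25]. The first of our two hopbound analyses follows [13, 20]. Let $\theta=1+\epsilon/3$, and let $z=\Theta(n^{1/k}\log n)$ be a sufficiently large integer.

> **Algorithm 1.**
> 1. Let $A_0=V$ and $A_k=\emptyset$. For $0\le i\le k-2$, put each vertex of $A_i$ into $A_{i+1}$ independently with probability $n^{-1/k}$.
> 2. For each $0\le i<k$, repeat the following $\Theta(z\log n)$ times.
>    - Sample $S\subseteq A_i$ at rate $1/z$, and skip this repetition if $S$ is empty.
>    - Join a virtual source to $S$ by edges of weight 0, and compute a $\theta$-approximate shortest path tree by Lemma 10.
>    - For each $v$, let $u\in S$ be the last real vertex on the tree path from $v$ to the source. If $u\ne v$, add the edge $vu$ to $H$, weighted by the length of this path.

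**Size and cost.** There are $O(kz\log n)$ tree computations, and each adds at most $n$ edges. This gives the stated size and cost. Every weight is the length of a path in $G$, so no distance is shortened.

**Edges found.** Put $r_i(v)=d_G(v,A_i)$, which is infinite if $A_i$ is empty. With high probability, all the sets
$$B_i(v)=\{u\in A_i:d_G(v,u)<r_{i+1}(v)\}$$
have size at most $z$. For $i<k-1$, a larger set would mean that the $z$ nearest vertices of $A_i$ all missed $A_{i+1}$. For $i=k-1$, apply a Chernoff bound to $|A_{k-1}|$.

Let $u\in A_i$ satisfy $2d_G(v,u)<r_{i+1}(v)$. With probability at least $1/(ez)$, a repetition has $S\cap B_i(v)=\{u\}$. The tree path from $v$ then has length at most $\theta d_G(v,u)<r_{i+1}(v)$, so its last real vertex is $u$. Thus, with high probability, the following holds for all $i$, $u$ and $v$:

(P) *If $u\in A_i$ and $2d_G(v,u)<r_{i+1}(v)$, then $u=v$ or $H$ has an edge $vu$ of weight at most $\theta d_G(v,u)$.*

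**Hopbound and stretch.** Fix an integer $q\ge16$ and let $\eta=12/\sqrt q$. A shortest path $\pi$ of length $|\pi|\le\Delta$ has *rank $i$ at scale $\Delta$* if $r_{i+1}(x)>5\Delta$ for all $x\in\pi$. A walk in $G\cup H$ between its ends has *error $e$* if its length is at most $\theta(|\pi|+e\Delta)$.

**Lemma 13.** *Assume (P), and let $\pi$ have rank $i\le k-1$ at scale $\Delta$. Then its ends are joined by:*

1. *a walk with at most $(3q)^i$ hops and error $12i/q$;*
2. *for every integer $J\ge0$, a walk with at most $(3q)^{i+J}$ hops and error $\eta+e_{i,J}$, where $e_{i,J}=\eta\,4^i2^{-J}$.*

*Proof.* For $i=0$, property (P) supplies a single edge. Let $i\ge1$.

Split $\pi$ greedily into segments of length at most $\Delta/q$, with one edge between consecutive segments. Each segment but the last, together with the next edge, is longer than $\Delta/q$. So there are at most $q$ segments.

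Every segment has rank $i$ at scale $\Delta/q$. Call a segment *heavy* if it does not have rank $i-1$ at that scale. Every vertex $x$ of a heavy segment has $r_i(x)\le6\Delta/q$.

If there are heavy segments, we can *jump* over all of them. Let $a$ be the first vertex of the first heavy segment, and $b$ the last vertex of the last one. Let $u\in A_i$ be nearest to $b$. Both $a$ and $b$ are within $2\Delta$ of $u$. By (P), they are joined through $u$ by at most two edges of total weight at most $\theta(d_G(a,b)+12\Delta/q)$.

For part 1, jump if there is a heavy segment, and apply induction on $i$ to the remaining segments. The error is at most $12/q+12(i-1)/q$.

For part 2, use induction on $J$. The case $J=0$ follows from part 1. For $J\ge1$ there are two cases.

- If at least $\sqrt q$ segments are heavy, jump, and use the parameters $(i-1,J-1)$ on the remaining segments. The error is at most
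$$12/q+(1-1/\sqrt q)(\eta+e_{i-1,J-1})\le\eta+e_{i,J}.$$
- Otherwise, do not jump. Use $(i,J-1)$ on the heavy segments and $(i-1,J-1)$ on the others. The error is at most
$$\eta+e_{i-1,J-1}+e_{i,J-1}/\sqrt q\le\eta+e_{i,J}.$$

Each step uses at most $q$ recursive walks and $q+1$ other edges, which gives the hop counts. ∎

Since $r_k=\infty$, every shortest path has rank $k-1$ at the scale of its own length. Apply part 1 with $q=\lceil36k/\epsilon\rceil$, or part 2 with $q=\lceil(72/\epsilon)^2\rceil$ and $J=2(k-1)$. In both cases the stretch is at most $(1+\epsilon/3)^2\le1+\epsilon$. This proves Theorem 2. ∎

**Proof of Corollary 3.** For fixed $\alpha$ and $\beta\ge2$, Theorem 1 gives
$$\log R\ge\Omega(\log n/\log\beta)-O(\log\beta)-\log\log n.$$
The first term dominates when $\log\beta\le c_\alpha\sqrt{\log n}$. For the upper bound, use Theorem 2 with $\epsilon=\min\{1,\alpha-1\}$. Take $k$ to be a sufficiently small constant times $\log\beta$, rounded up. Choosing $\log\beta=\Theta(\sqrt{\log n})$ gives $R+\beta\le2^{O(\sqrt{\log n})}$, and part 2 gives the matching lower bound.

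For part 2, let $x=\sqrt{\log n}/\alpha=\omega(\log\log n)$, and fix a small constant $\zeta>0$. If $\log\beta\le\zeta x$, then $\log(2\alpha\beta)\le2\zeta x$ for large $n$. Theorem 1 then gives
$$\log R\ge cx/(2\zeta)-2c'\zeta x-\log\log n\ge x.\qquad∎$$

## 7 Near-Exact Hopsets and Additive Spanners

In this section $k$ and $\ell\ge2$ are the constants of Theorem 5, and there are two players.

**Directions.** For integers $d$ and $q$, let $g=\lceil q^{d-2}/d\rceil$. As in Behrend's construction [5], the pigeonhole principle gives a set $T\subseteq[q]^d$ of $g$ vectors of equal Euclidean norm. For each $t\in T$, it also gives a set $I_t\subseteq[q]^d$ of $g$ points with equal inner product with $t$.

For $x,x'\in I_t$ and $t_1,\dots,t_{\ell-1}\in T$,
$$x+t_1+\dots+t_{\ell-1}=x'+(\ell-1)t\quad\Longrightarrow\quad t_1=\dots=t_{\ell-1}=t\ \text{ and }\ x=x'.\tag{4}$$
To see this, take the inner product with $t$ and apply Cauchy–Schwarz.

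**The graphs.** Each graph $\Gamma_i$ has ports $\mathrm{in}_t$ and $\mathrm{out}_t$ for $t\in T$. The graph $\Gamma_0$ is a single edge. One end serves as every in-port and the other as every out-port.

For $i\ge1$, take a copy of $\Gamma_{i-1}$ for each $(x,j)\in[\ell q]^d\times[\ell]$, and add $2g$ new ports. For each $t\in T$ and $x\in I_t$, add a *chain* of $\ell+1$ *connectors*. Each connector is a new path with $\ell^{i-1}$ edges:

- Connector 0 goes from the new $\mathrm{in}_t$ to $\mathrm{in}_t$ of copy $(x,1)$.
- For $1\le j<\ell$, connector $j$ goes from $\mathrm{out}_t$ of copy $(x+(j-1)t,j)$ to $\mathrm{in}_t$ of copy $(x+jt,j+1)$.
- Connector $\ell$ goes from $\mathrm{out}_t$ of copy $(x+(\ell-1)t,\ell)$ to the new $\mathrm{out}_t$.

The graph is layered, with the in-ports at height 0 and the out-ports at height $\Lambda_i$. Here $\Lambda_0=1$ and $\Lambda_i=\ell\Lambda_{i-1}+(\ell+1)\ell^{i-1}$. Thus $\ell^i\le\Lambda_i\le(2i+1)\ell^i$.

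**Lines and players.** For $t\in T$ and $x_1,\dots,x_i\in I_t$, the line $(t,x_1,\dots,x_i)$ of $\Gamma_i$ follows the chain $(t,x_i)$. It crosses each copy on that chain by the line $(t,x_1,\dots,x_{i-1})$. In $\Gamma_0$, every line is the single edge. So $\Gamma_k$ has $g^{k+1}$ lines, each of length $\Lambda=\Lambda_k$.

The private edges are the connectors in the copies of $\Gamma_1$. Connector $j$ and its two ends belong to player 1 if $j$ is even, and to player 2 otherwise. Player 1 holds all remaining vertices.

A private edge determines $t$ and $x_1$, and the addresses of its enclosing copies determine $x_2,\dots,x_k$. It therefore lies on at most one line. Delete the private edges that lie on no line.

The public edges are the copies of $\Gamma_0$ and the edges of connectors of length at least 2. There are at most $3N$ of them, so we have a line system.

**Rigidity.** Let $\mathrm{cuts}(Q)$ be the least number of cuts that split a path $Q$ into legal subpaths. It is at least the sum of its values over any edge-disjoint subpaths of $Q$.

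**Lemma 14.** *For $1\le i\le k$, every path $Q$ from $\mathrm{in}_t$ to $\mathrm{out}_t$ inside a copy of $\Gamma_i$ satisfies*
$$|Q|+\frac2\ell\,\mathrm{cuts}(Q)\ge\Lambda_i+2\ell^{i-1}.$$

*Proof.* The length of $Q$ is $\Lambda_i$ plus twice its number of downward steps. Since $Q$ is simple, it completely traverses each level-$i$ connector that it enters. If it traverses one downward, the inequality follows.

Otherwise it uses connectors numbered $0,1,\dots,\ell$ in this order, and the first and last have direction $t$. By (4), they all belong to one chain. Hence $Q$ crosses $\ell$ copies of $\Gamma_{i-1}$, each from $\mathrm{in}_t$ to $\mathrm{out}_t$.

If $i=1$, then $Q$ has $\ell+1$ private edges of one line, with alternating owners. A legal subpath contains at most one of them, so $\mathrm{cuts}(Q)\ge\ell$, as required.

If $i>1$, sum the induction hypothesis over the $\ell$ crossings and add the lengths of the connectors. This gives $\Lambda_i+\ell\cdot2\ell^{i-2}$. ∎

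By the choice of $\ell$, we have $\epsilon\Lambda\le\ell^{k-1}$. A path between the ends of a line that splits into at most $\ell^k/2$ legal subpaths is longer than $\Lambda+\ell^{k-1}\ge(1+\epsilon)\Lambda$. So the system is $(1+\epsilon,\ell^k/2)$-rigid.

A legal path between the ends of a line has length at least $\Lambda+2\ell^{k-1}$. So for $b<\ell^{k-1}$, the system is also $(1+\epsilon+b/\Lambda,1)$-rigid.

**Size.** Let $P=\ell(\ell q)^d\ge g$. The vertex counts satisfy $N_0=2$ and
$$N_i\le PN_{i-1}+2g+g^2(\ell+1)(\ell^{i-1}-1).$$
Hence $N=N_k=O((\ell q)^{dk})$, with a constant depending only on $k$ and $\ell$.

Take $d=\lceil\sqrt{\log n}\rceil$ and $q=\lfloor(n/c_0)^{1/(dk)}/\ell\rfloor$, where the constant $c_0$ is large enough that $n\ge6\Lambda N$. Then $g\ge n^{1/k}2^{-O(\sqrt{\log n})}$, and so
$$|\mathcal L|=g^{k+1}\ge n^{1+1/k-o(1)}.$$
Lemma 11 with $p=2$ now proves Theorem 5. ∎

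**Application to additive spanners.** To prove Corollary 6, take $k=2$ and $\epsilon$ small enough that $\ell>b$. Form $G$ as in Lemma 11, and give the public edges to player 1.

If the sets intersect, the ends of some line are at spanner distance at most $\Lambda+b$. If they are disjoint, the ends of every line are at distance at least $\Lambda+2\ell$. A player who knows the spanner can therefore decide disjointness. By Lemma 7, the protocol uses $\Omega(|\mathcal L|)\ge n^{3/2-o(1)}$ bits. ∎
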